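# Tracking Error of Tuned Decentralized Dynamic ADMM on Every Optimal Trajectory, up to a Network Constant

Claude

*Autonomous unpublished manuscript*

***Abstract*—The decentralized dynamic alternating direction method of multipliers (ADMM) performs one iteration per time slot on changing local objectives. For strongly convex objectives with Lipschitz gradients, Ling and Ribeiro bounded its steady state error by a multiple of the largest one-step drift of the optimal arguments and gradients. We replace that drift by a smoothed length of the optimal trajectory, defined through total variation denoising over a time window. The new bound holds for every step size, and a window of length one already implies the earlier theorem. We then prove a converse for each individual trajectory. In dimension at least two and at an explicit tuned step size, the worst error among all objectives with a prescribed optimal trajectory equals our bound up to a factor that depends only on the graph. The factor is absolute if the graph is regular and the gradient term of the bound does not dominate. For regular graphs, in the same dimensions and at the same step size, we deduce the order of the worst error under any concave modulus of continuity of the trajectory.**

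***Index Terms*—ADMM, decentralized dynamic optimization, lower bounds, total variation, tracking error.**

## I. Introduction

A connected network of $n\ge2$ agents has to follow the solution

$$\tilde x^*(k)=\arg\min_{\tilde x\in\mathbb R^p}\ \sum_{i=1}^n f_i^k(\tilde x),\qquad k=1,2,\ldots,\tag{1}$$

where only agent $i$ sees $f_i^k$, and neighbors exchange one message per time slot. Ling and Ribeiro [1] proposed to run one ADMM iteration in each slot. Their main result [1, Theorem 3] concerns $m_f$-strongly convex objectives with Lipschitz gradients. It states that the stacked estimates satisfy

$$\limsup_{k\to\infty}\|x(k)-x^*(k)\|\le\frac{g_{\max}}{\sqrt{m_f}\,[1-(1+\delta)^{-1/2}]}.\tag{2}$$

Here $\delta$ is a contraction parameter, and $g_{\max}$ bounds a weighted sum of the one-step changes of the optimal arguments and gradients. This paper asks which property of the optimal trajectory actually determines the left-hand side.

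For static problems, the contraction of the ADMM has been studied in [2]–[5]. The optimal number of gossip rounds scales as $\sqrt{\kappa\chi}$, where $\kappa$ and $\chi$ are the condition numbers of the objectives and of the graph [6]. For dynamic problems, bounds like (2) are available for second order methods [7] and for diffusion and gradient tracking [8]. They are also available for the ADMM with Markovian curvature [9] and with unreliable links under metric subregularity [10]. Madden, Becker, and Dall'Anese [11] give upper and lower bounds of matching order for centralized first order methods. Recent work on streaming data assumes instead that the objective is a weighted average of past losses [12].

In [1] and [7]–[11], the motion of the optimizer enters through its one-step increments. Tightness, where it is known, means that *some* trajectory attains the bound. Such results cannot distinguish a target that runs along a line from one that vibrates in place at the same speed. We give a bound that distinguishes them and, under the conditions below, is attained on *every* trajectory.

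We first recall the algorithm and define the smoothed length of a sequence (Section II), which also has a dual description (Proposition 1). We then analyze the algorithm under the assumptions of [1] (Section III). For every step size, the tracking error is bounded by the smoothed lengths of the optimal arguments and gradients (Theorem 1). Conversely, for $p\ge2$ and a tuned step size, every trajectory is generated by quadratic objectives that force an error of this size, up to a factor depending only on the graph (Theorems 2 and 3). We evaluate the result on regular graphs (Section IV), again for $p\ge2$ and the tuned step size. For a vibrating target, it is smaller than any bound in terms of $g_{\max}$ by a factor of order at least $\max\{\sqrt\chi,(\kappa\chi)^{1/4}\}$. We close with the limitations of the result (Section V).

Several ingredients have precedents. Comparison with a moving reference, paid for by its length and its misfit, is familiar in online learning [13]. The smoothed length is a form of total variation denoising [14], and is a $K$-functional in the sense of interpolation theory [15]. The energy inequality behind Lemma 2 is analogous to the $H^\infty$ property of LMS filters [16]. Lemma 1 uses a primal-dual cross term as in [17], and we do not claim the order of its time constant as a contribution. Steering a state by rotating quadratic forms appears in [11] and [18]. Our contribution is the two-sided, trajectory-wise characterization.

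*Notation:* Norms without a subscript are Euclidean, $\|v\|_A^2=v^TAv$, and $A^\dagger$ is the pseudoinverse. We write $\Delta y(l)=y(l)-y(l-1)$. The letter $C$ denotes absolute constants and $C_{\mathcal G}$ denotes constants that depend only on the graph. Both may change from line to line. The relation $\asymp$ means equality up to absolute factors.

## II. Problem Formulation and Algorithm

The graph is undirected. Its degrees $d_i$ have minimum $d_{\min}$, mean $\bar d$, and maximum $d_{\max}$, and we set $\nu=d_{\max}/d_{\min}$. Let $D$ be the degree matrix, $L_o$ the Laplacian, and $L_u=2D-L_o$ the unsigned Laplacian, all acting blockwise on $\mathbb R^{np}$. Let $\Gamma_L$ be the largest eigenvalue of $L_u$ and $\gamma_L$ the smallest nonzero eigenvalue of $L_o$. Then $\gamma_L\le\Gamma_L\le2d_{\max}$, and we set $\chi=\Gamma_L/\gamma_L$.

The null space of $L_o$ is the consensus subspace $\mathcal C$. Its complement $\mathcal C^\perp$ consists of the vectors whose $n$ blocks sum to zero, and $\Pi$ denotes the orthogonal projection onto $\mathcal C^\perp$.

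Put $f^k(x)=\sum_if_i^k(x_i)$. Given a step size $c>0$, any $x(0)$, and any $\phi(0)\in\mathcal C^\perp$, the dynamic ADMM [1, eq. (8)] is

$$\begin{aligned}\nabla f^k(x(k))+2cDx(k)&=cL_ux(k-1)-\phi(k-1),\\ \phi(k)&=\phi(k-1)+cL_ox(k).\end{aligned}\tag{3}$$

We study this algorithm without modification. Its dual iterates stay in $\mathcal C^\perp$, and its two equations combine to give

$$\nabla f^k(x(k))+\phi(k)+cL_u\Delta x(k)=0.\tag{4}$$

Let $x^*(k)\in\mathcal C$ stack $n$ copies of $\tilde x^*(k)$, and let $\phi^*(k)=-\nabla f^k(x^*(k))\in\mathcal C^\perp$. We call $u^*(k)=(x^*(k),\phi^*(k))$ the *optimal trajectory*. Its motion will be measured as follows.

**Definition 1 (Smoothed Length):** Fix a window length $N\ge1$ and a weight $\omega>0$. For a sequence $y$ in a Euclidean space and a time $k>N$, put $j=k-N$ and

$$V_k^\omega(y)=\min_{\substack{v(j)=y(j)\\ v(k)=y(k)}}\ \sum_{l=j+1}^k\|\Delta v(l)\|+\Big(\omega\sum_{l=j}^k\|y(l)-v(l)\|^2\Big)^{1/2}.\tag{5}$$

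Set $V^\omega(y)=\limsup_{k\to\infty}V_k^\omega(y)$.

Thus $y$ is split into a reference path $v$, charged by its length, and a residual, charged by its energy. The choice $v=y$ shows that $V_k^\omega(y)$ is at most the length of $y$ in the window. For $N=1$ it equals $\|\Delta y(k)\|$. The upper bound uses (5), while the converse uses the following dual form.

**Proposition 1:** The smoothed length satisfies

$$V_k^\omega(y)=\max\Big\{\sum_{l=j+1}^k\theta(l)^T\Delta y(l)\ :\ \|\theta(l)\|\le1,\ \sum_{j<l<k}\|\theta(l+1)-\theta(l)\|^2\le\omega\Big\}.\tag{6}$$

*Proof:* See Appendix A. ∎

By (6), $V_k^\omega$ is a seminorm that is preserved by isometric embeddings and is not increased by orthogonal projections. It is nondecreasing in $\omega$, and $V_k^{t\omega}\le\sqrt t\,V_k^\omega$ for $t\ge1$.

## III. Convergence Analysis

We use the two hypotheses of [1].

**Assumption 1 (Strong Convexity):** Every $f_i^k$ is differentiable and $m_f$-strongly convex, with $m_f>0$.

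**Assumption 2 (Lipschitz Gradients):** Every $\nabla f_i^k$ is $M_f$-Lipschitz. We write $\kappa=M_f/m_f$.

On states $u=(x,\phi)\in\mathbb R^{np}\times\mathcal C^\perp$ define the seminorm

$$\|u\|_G^2=\frac c2\|x\|_{L_u}^2+\frac1{2c}\|\phi\|_{L_o^\dagger}^2.$$

This is the $G$-norm of [1], expressed in the variables of (3). Let $T_k$ be the map $u(k-1)\mapsto u(k)$ defined by (3). It fixes $u^*(k)$.

Apply $T_k$ to two states. Let their difference be $(e^-,\psi^-)$ before the step and $(e,\psi)$ after it, and let $h$ be the difference of the gradients at the two new points. Then

$$h+\psi+cL_u(e-e^-)=0,\qquad\psi=\psi^-+cL_oe.\tag{7}$$

These equations give $2\langle(e-e^-,\psi-\psi^-),(e,\psi)\rangle_G=-h^Te$. Therefore, as in [1] and [2],

$$\|(e^-,\psi^-)\|_G^2-\|(e,\psi)\|_G^2=\frac c2\|e-e^-\|_{L_u}^2+\frac c2\|e\|_{L_o}^2+h^Te.\tag{8}$$

Strong convexity and cocoercivity of the gradient [19, Theorem 2.1.5] give

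$$h^Te\ge\max\{m_f\|e\|^2,\ \|h\|^2/M_f\}.\tag{9}$$

The upper bound rests on two lemmas. The first concerns the centered maps $S_k(w)=T_k(u^*(k)+w)-u^*(k)$. They describe how the error would evolve if the objectives changed shape but the optimal trajectory stood still.

**Lemma 1:** Under Assumptions 1 and 2, define

$$\tau_1=\frac{c\Gamma_L}{m_f},\qquad\tau_2=\frac{M_f}{c\gamma_L},\qquad\tau=\tau_1+\tau_2.$$

For all $j,N\ge1$ and all states $w$,

$$\|S_{j+N-1}\circ\cdots\circ S_j(w)\|_G\le\rho\,\|w\|_G\tag{10}$$

holds with $\rho=\sqrt{3\tau/N}$.

*Proof:* See Appendix B. ∎

The time constant $\tau$ is minimized by the *tuned step size*

$$c_0=\sqrt{\frac{m_fM_f}{\Gamma_L\gamma_L}},$$

at which $\tau_1=\tau_2=\sqrt{\kappa\chi}$.

The second lemma bounds the effect of the drift over a whole window. Define

$$\omega_x=\frac{M_f}{M_f+2c\bar d},\qquad\omega_\phi=\frac{c\gamma_L}{c\gamma_L+m_f},$$

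and

$$g_N(k)=\sqrt{c\bar d}\;V_k^{\omega_x}(x^*)+\frac{V_k^{\omega_\phi}(\phi^*)}{\sqrt{2c\gamma_L}}.\tag{11}$$

The quantity $g_1(k)$ is the drift $g(k)$ of [1, eq. (18)], which is bounded by $g_{\max}$ in (2).

**Lemma 2:** Under Assumptions 1 and 2, let $\hat u(k)=u(k-1)-u^*(k)$ be the error just before the update at time $k$. For all $j,N\ge1$ and $k=j+N$,

$$\|\hat u(k)-S_{k-1}\circ\cdots\circ S_j(\hat u(j))\|_G\le g_N(k).$$

*Proof:* See Appendix C. ∎

The point of the proof is that a residual can add energy only by making the iterates move, while (8) charges for every move. Residuals therefore accumulate in squares, and only the reference path accumulates linearly. The two lemmas give the upper bound.

**Theorem 1:** Let Assumptions 1 and 2 hold and let $c>0$. If $N$ and $\rho<1$ are such that (10) holds for all $j$ and $w$, then

$$\limsup_{k\to\infty}\|x(k)-x^*(k)\|\le\frac{\limsup_kg_N(k)}{(1-\rho)\sqrt{m_f+cd_{\min}}}.\tag{12}$$

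In particular, for $N=\lceil12\tau\rceil$,

$$\limsup_{k\to\infty}\|x(k)-x^*(k)\|\le B:=\frac{2\limsup_kg_N(k)}{\sqrt{m_f+cd_{\min}}}.\tag{13}$$

*Proof:* Lemma 2 and (10) give $\|\hat u(j+N)\|_G\le\rho\|\hat u(j)\|_G+g_N(j+N)$. Iterating along each residue class modulo $N$ yields

$$\limsup_k\|\hat u(k)\|_G\le\frac{\limsup_kg_N(k)}{1-\rho}.$$

Now apply (8) and (9) to the states $u(k-1)$ and $u^*(k)$. With $e=x(k)-x^*(k)$,

$$\|\hat u(k)\|_G^2\ge\frac c2\|e\|_{L_u}^2+\frac c2\|e\|_{L_o}^2+m_f\|e\|^2\ge(cd_{\min}+m_f)\|e\|^2.$$

This proves (12). For $N=\lceil12\tau\rceil$, Lemma 1 allows $\rho=1/2$. ∎

By [1, Lemma 1], inequality (10) holds for $N=1$ with $\rho=(1+\delta)^{-1/2}$, where, for any $\mu>1$,

$$\delta=\min\Big\{\frac{(\mu-1)\gamma_L}{\mu\Gamma_L},\ \frac{2cm_f\gamma_L}{c^2\Gamma_L\gamma_L+\mu M_f^2}\Big\}.$$

Hence the case $N=1$ of (12) gives (2) with $m_f$ replaced by the larger number $m_f+cd_{\min}$ under the square root.

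From now on $N=\lceil12\tau\rceil$. To state the converse, fix the graph, the constants $m_f,M_f,c$, and the initial state. Let $u^*(k)\in\mathcal C\times\mathcal C^\perp$ be *any* sequence, and define

$$\mathcal E(u^*)=\sup\ \limsup_{k\to\infty}\|x(k)-x^*(k)\|.$$

The supremum runs over all objectives that satisfy Assumptions 1 and 2 and have optimal trajectory $u^*$. Thus $\mathcal E(u^*)$ is the best guarantee that can be given for (3) with complete knowledge of the trajectory.

**Theorem 2:** Let $p\ge2$, and let $u^*$ be any sequence in $\mathcal C\times\mathcal C^\perp$.

1. If $c\ge c_0$, then $V^{\omega_x}(x^*)\le C\nu^2\,\mathcal E(u^*)$.
2. If $c=c_0$, then $V^{\omega_\phi}(\phi^*)\le C_{\mathcal G}\,c\,\mathcal E(u^*)$.

Both statements remain true if the supremum is restricted to quadratic objectives.

*Proof:* See Appendix D. ∎

Combining the two directions gives the main result.

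**Theorem 3:** Let $p\ge2$, let $u^*$ be any sequence in $\mathcal C\times\mathcal C^\perp$, and define $B$ by (13). If $c=c_0$, then

$$B/C_{\mathcal G}\le\mathcal E(u^*)\le B.\tag{14}$$

The constant does not depend on the trajectory, $p$, $m_f$, or $M_f$. Moreover, if $c\ge c_0$ and $V^{\omega_\phi}(\phi^*)\le c\sqrt{2\bar d\gamma_L}\,V^{\omega_x}(x^*)$, then (14) holds with $C\nu^{5/2}$ in place of $C_{\mathcal G}$.

*Proof:* The upper bound is Theorem 1. By (11) and (13),

$$B\le\frac2{\sqrt{d_{\min}}}\Big[\sqrt{\bar d}\;V^{\omega_x}(x^*)+\frac{V^{\omega_\phi}(\phi^*)}{c\sqrt{2\gamma_L}}\Big].$$

At $c=c_0$, Theorem 2 bounds both terms by $C_{\mathcal G}\mathcal E(u^*)$. Under the hypothesis of the last claim, $B\le4\sqrt\nu\,V^{\omega_x}(x^*)$, and the first part of Theorem 2 suffices. ∎

*Remark:* Suppose the objectives are only closed, proper, and convex, and that $-\phi^*(k)\in\mathcal C^\perp$ is a subgradient of $f^k$ at $x^*(k)$. Then (7) and (8) hold with subgradients, and $h^Te\ge0$. The proofs of Lemma 2 and (12) go through with $m_f=0$ and $\omega_x=\omega_\phi=1$. The contraction (10) must then be established separately.

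## IV. Examples

In this section the graph is regular, $p\ge2$, and $c=c_0$. Then $\nu=1$ and $\Gamma_L=2\bar d$, and both weights equal $\omega=(1+\sqrt{\chi/\kappa})^{-1}$. The bound (13) satisfies

$$B\le2\limsup_{k\to\infty}\Big[V_k^\omega(x^*)+\frac{V_k^\omega(\phi^*)}{\sqrt{m_fM_f}}\Big].\tag{15}$$

Three scales appear below:

$$N\asymp\sqrt{\kappa\chi},\qquad\Lambda:=\sqrt{N\omega}\asymp\min\{\sqrt\kappa,(\kappa\chi)^{1/4}\},\qquad\ell:=\frac N\Lambda\asymp\max\{\sqrt\chi,(\kappa\chi)^{1/4}\}.$$

All three are at least one.

In this setting $B$ is also optimal up to an *absolute* factor among the guarantees that hold in all dimensions and depend only on the pairwise distances of the points $y(k)=[x^*(k);\phi^*(k)/\sqrt{m_fM_f}]$. Indeed, $B\le4V^\omega(y)$. The trajectory in dimension $2np$ with optimal argument $y(k)/\sqrt n$ and zero optimal gradients has the same pairwise distances, and by Theorem 2 its worst error is at least $V^\omega(y)/C$.

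Cases 1–3 have constant $\phi^*$, so $\mathcal E\asymp V^\omega(x^*)$ by (15) and Theorem 2. They share the same largest step $s$ of $x^*$, so (2) assigns them the same bound.

### A. Case 1: Uniform Motion

If $\Delta x^*(k)$ is a constant vector of norm $s$, a constant $\theta$ in (6) gives $V^\omega(x^*)=Ns$. Hence $\mathcal E\asymp\sqrt{\kappa\chi}\,s$. Any guarantee that sees only the largest step must be at least this large.

### B. Case 2: Vibration

Let $x^*$ alternate between two points at distance $s$. A reference path that is constant until its last step gives $V^\omega(x^*)\le(1+\Lambda)s$. The choice $\theta(l)=\frac12\sqrt{\omega/N}\,\Delta x^*(l)/s$ gives $V^\omega(x^*)\ge\Lambda s/2$. Hence $\mathcal E\asymp\Lambda s$, which is smaller than in Case 1 by a factor of order $\ell$. In particular, the error is at most $C\sqrt\kappa\,s$ however poorly the network is connected.

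### C. Case 3: Isolated Jumps

Let $x^*$ be constant apart from infinitely many jumps of size $s$, at least $N$ slots apart. Each window contains at most one jump, so $V^\omega(x^*)=s$ and $\mathcal E\asymp s$.

### D. Case 4: A Prescribed Modulus of Continuity

Let $\Omega:[1,\infty)\to(0,\infty)$ be nondecreasing, with $\Omega(t)/t$ nonincreasing. This includes all nonzero concave moduli of continuity. Consider the trajectories for which

$$\|x^*(k)-x^*(l)\|+\frac{\|\phi^*(k)-\phi^*(l)\|}{\sqrt{m_fM_f}}\le\Omega(|k-l|)\qquad(k\ne l).\tag{16}$$

**Corollary 1:** On a regular graph, with $p\ge2$ and $c=c_0$, the supremum of $\mathcal E(u^*)$ over the trajectories satisfying (16) lies between $\Lambda\Omega(\ell)/C$ and $24\Lambda\Omega(\ell)$.

*Proof:* For each of the two sequences in (15), take a reference path that samples it every $\lceil\ell\rceil$ slots and at the end of the window, and is constant in between. This path has at most $\Lambda+1\le2\Lambda$ jumps. Each jump and each residual has norm at most $\Omega(\lceil\ell\rceil)\le2\Omega(\ell)$. Each term in the bracket of (15) is therefore at most $6\Lambda\Omega(\ell)$.

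For the lower bound, take $\phi^*=0$ and let $x^*$ turn through the angle $1/\ell$ per slot on a circle of radius $\Omega(\ell)/2$ in $\mathcal C$. Its displacement over $t$ slots is at most $\Omega(\ell)\min\{1,t/\ell\}\le\Omega(t)$. The unit vectors along $\Delta x^*(l)$ are feasible in (6), because $N/\ell^2=\omega$. Thus

$$V^\omega(x^*)\ge N\Omega(\ell)\sin\frac1{2\ell}\ge\frac{\Lambda\Omega(\ell)}3,$$

and Theorem 2 applies. ∎

When $\kappa\le\chi$, the worst error is thus of order $\sqrt\kappa\,\Omega(\sqrt\chi)$. It is governed by the displacement over $\sqrt\chi$ slots.

These results describe (3), and other algorithms can do better on rough trajectories. For example, let the agents refresh their objectives only once every $N$ slots, as in the long-step method of [11]. Each window then contains one jump. Applying (15) to the held objectives and adding the lag bounds the error by $3\Omega(N)$. For constant $\Omega$, this is smaller than the worst error of (3) by a factor of order $\Lambda$.

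## V. Conclusion

For smooth strongly convex objectives and every step size, the tracking error of the dynamic ADMM is bounded by a smoothed length of the optimal trajectory. For $p\ge2$ and the tuned step size, this bound is attained on every trajectory up to a network constant.

The converse has limits. It does not cover $p=1$. For the optimal arguments it requires $c\ge c_0$, and for the optimal gradients it is proved only at $c=c_0$, with a constant that depends on the graph. The extremal Hessians are chosen with knowledge of the trajectory, so stochastic models with independent curvature may have smaller errors. We have not optimized the numerical constants.

## Appendix A: Proof of Proposition 1

Put $r=y-v$, so that $r(j)=r(k)=0$. The objective in (5) is coercive in $r$, so its minimum is attained. It equals the maximum of

$$\sum_{l=j+1}^k\theta(l)^T[\Delta y(l)-\Delta r(l)]+\sum_{j<l<k}\zeta(l)^Tr(l)$$

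over $\|\theta(l)\|\le1$ and $\sum_l\|\zeta(l)\|^2\le\omega$. This expression is affine in $r$ and linear in $(\theta,\zeta)$, which ranges over a compact convex set. The minimum and maximum may therefore be exchanged [20, Corollary 37.3.2].

The coefficient of $r(l)$ is $\zeta(l)+\theta(l+1)-\theta(l)$. The infimum over $r$ is $-\infty$ unless all these coefficients vanish. Eliminating $\zeta$ gives (6). ∎

## Appendix B: Proof of Lemma 1

Let $(e(l),\psi(l))$, $0\le l\le N$, be $w$ and its successive images. Consecutive terms satisfy (7)–(9) with some vectors $h(l)$. Put

$$P_l=\frac c2\|e(l)\|_{L_u}^2,\qquad Q_l=\frac1{2c}\|\psi(l)\|_{L_o^\dagger}^2,\qquad E=P_0+Q_0.$$

All sums below run over $1\le l\le N$. By (8), $P_l+Q_l$ is nonincreasing and $\sum h(l)^Te(l)\le E$. Then (9) gives

$$\sum P_l\le\frac{c\Gamma_L}2\sum\|e(l)\|^2\le\frac{\tau_1E}2,\qquad\sum\|h(l)\|^2\le M_fE.\tag{17}$$

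To bound $\sum Q_l$, set $q(l)=L_o^\dagger\psi(l)/c$ and $F_l=c\,e(l)^TL_uq(l)$. Then $\Delta q(l)=\Pi e(l)$ and $\|q(l)\|^2\le2Q_l/(c\gamma_L)$. The Cauchy–Schwarz inequality gives

$$|F_l|\le2\sqrt{\chi P_lQ_l}\le\sqrt\chi\,E.$$

Take the inner product of the first equation of (7) with $q(l)$ to obtain

$$\begin{aligned}2Q_l&=-h(l)^Tq(l)+F_{l-1}-F_l+c\,e(l-1)^TL_u\Pi e(l)\\&\le Q_l+\frac{\|h(l)\|^2}{2c\gamma_L}+F_{l-1}-F_l+P_{l-1}+\frac{c\Gamma_L}2\|e(l)\|^2.\end{aligned}$$

Summing and using (17) yields $\sum Q_l\le(\tau_2/2+2\sqrt\chi+1+\tau_1)E$. Since $\tau\ge2\sqrt{\kappa\chi}\ge2\sqrt\chi\ge2$,

$$N(P_N+Q_N)\le\sum(P_l+Q_l)\le\Big(\frac32\tau+2\sqrt\chi+1\Big)E\le3\tau E.\qquad∎$$

## Appendix C: Proof of Lemma 2

We first prove a one-step inequality. In the setting of (7), every $r=(r_x,r_\phi)\in\mathcal C\times\mathcal C^\perp$ satisfies

$$\|(e,\psi)+r\|_G^2-\|(e^-,\psi^-)+r\|_G^2\le c\bar d\,\omega_x\|r_x\|^2+\frac{\omega_\phi\|r_\phi\|^2}{2c\gamma_L}.\tag{18}$$

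Let $t=c\,r_x^TL_u(e-e^-)$. Expand the squares, use (8), and bound $h^Te$ below by the average of the two terms in (9). The left-hand side of (18) is then at most

$$\Big[t-\frac c2\|e-e^-\|_{L_u}^2-\frac{\|h\|^2}{2M_f}\Big]+\Big[e^Tr_\phi-\frac c2\|e\|_{L_o}^2-\frac{m_f}2\|e\|^2\Big].$$

There are two bounds on $t$. Since $\|r_x\|_{L_u}^2=2\bar d\|r_x\|^2$, we have $t^2\le2c^2\bar d\,\|r_x\|^2\|e-e^-\|_{L_u}^2$. Since $\psi\perp r_x$, equation (7) also gives $t=-h^Tr_x$, so $t^2\le\|h\|^2\|r_x\|^2$. For $r_x\ne0$, the first bracket is therefore at most

$$t-\frac{t^2}{\|r_x\|^2}\Big(\frac1{4c\bar d}+\frac1{2M_f}\Big)\le c\bar d\,\omega_x\|r_x\|^2.$$

For $r_x=0$ it is nonpositive. The second bracket is at most

$$\|\Pi e\|\,\|r_\phi\|-\frac{c\gamma_L+m_f}2\|\Pi e\|^2\le\frac{\|r_\phi\|^2}{2(c\gamma_L+m_f)}.$$

This proves (18).

Now let $v_x$ and $v_\phi$ attain $V_k^{\omega_x}(x^*)$ and $V_k^{\omega_\phi}(\phi^*)$. Projecting them onto $\mathcal C$ and $\mathcal C^\perp$ does not increase the objective in (5), so we may assume that they lie in these subspaces. Put $v=(v_x,v_\phi)$ and $r(l)=u^*(l)-v(l)$, and let $\zeta_l$ be the right-hand side of (18) for $r=r(l)$.

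Define $w(j-1)=\hat u(j)$ and $w(l)=S_l(w(l-1))$, and set

$$z^-(l)=u(l-1)-v(l)-w(l-1),\qquad z^+(l)=u(l)-v(l)-w(l).$$

The endpoint conditions give $z^-(j)=0$ and $z^-(k)=\hat u(k)-w(k-1)$. The latter is the vector to be bounded.

The map $T_l$ sends $u(l-1)$ to $u(l)$, and it sends $u^*(l)+w(l-1)$ to $u^*(l)+w(l)$. The differences before and after this step are $z^-(l)-r(l)$ and $z^+(l)-r(l)$. Hence (18) gives

$$\|z^+(l)\|_G^2\le\|z^-(l)\|_G^2+\zeta_l.$$

Also $z^-(l+1)=z^+(l)-\Delta v(l+1)$. For nonnegative $a,b,\zeta$ we have $(a+\sqrt b)^2+\zeta\le(a+\sqrt{b+\zeta})^2$, so induction on $l$ yields

$$\|z^-(k)\|_G\le\sum_{l=j+1}^k\|\Delta v(l)\|_G+\Big(\sum_{l=j}^{k-1}\zeta_l\Big)^{1/2}.$$

Finally, $\|\Delta v\|_G\le\sqrt{c\bar d}\,\|\Delta v_x\|+\|\Delta v_\phi\|/\sqrt{2c\gamma_L}$. Splitting the square root into its two parts shows that the right-hand side is at most $g_N(k)$. ∎

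## Appendix D: Proof of Theorem 2

Write $\mathcal E=\mathcal E(u^*)$, which we may assume finite, and $e(k)=x(k)-x^*(k)$. We use only the objectives

$$f_i^k(\tilde x)=\tfrac12[\tilde x-\tilde x^*(k)]^TA_i^k[\tilde x-\tilde x^*(k)]-\phi_i^*(k)^T\tilde x,$$

with symmetric matrices $m_fI\preceq A_i^k\preceq M_fI$. They have the prescribed optimal trajectory. Every choice of these matrices therefore gives $\limsup_k\|e(k)\|\le\mathcal E$. Put

$$\alpha=\frac{m_f}{2cd_{\min}},\qquad\beta=\frac{M_f}{2cd_{\max}}.$$

If $\alpha\le\beta$, we may take $A_i^k=2cd_iH_k$ for any symmetric $H_k$ with $\alpha I\preceq H_k\preceq\beta I$. Call such an $H_k$ *admissible*. For $c\ge c_0$ we have $\tau_1\ge\max\{1,\tau_2\}$, and so

$$N\le25\tau_1,\qquad N\alpha\le25\nu.\tag{19}$$

The plan is to turn a test sequence from (6) into a solution of the adjoint error recursion. Summation by parts then bounds its correlation with the drift by tracking errors. We need three facts.

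**Fact 1:** Suppose $\alpha\le\beta$, and let $\xi,h\in\mathbb R^p$ satisfy $h^T\xi\ge\alpha\|\xi\|^2+\|h\|^2/\beta$. Then $H\xi=h$ for some admissible $H$.

*Proof:* The hypothesis implies $\|h\|^2-(\alpha+\beta)h^T\xi+\alpha\beta\|\xi\|^2\le0$. Thus $h'=h-\frac{\alpha+\beta}2\xi$ has norm at most $\frac{\beta-\alpha}2\|\xi\|$. If $h'=0$, take $H=\frac{\alpha+\beta}2I$. Otherwise add $\|h'\|/\|\xi\|$ times a symmetric orthogonal matrix that maps $\xi/\|\xi\|$ to $h'/\|h'\|$. A Householder reflection or the identity does this. ∎

A *probe* on an interval $(j,k]$ is a sequence $\theta(j+1),\ldots,\theta(k)$ in the unit ball of $\mathbb R^p$ whose terms are all orthogonal to one unit vector $b$. Put $t_l=\|\theta(l+1)-\theta(l)\|^2$ for $j<l<k$, and $t_l=0$ for $l\ge k$. The *value* of the probe on a sequence $y$ is $|\sum_l\theta(l)^T\Delta y(l)|$.

Since $p\ge2$, every sequence in the unit ball is the sum of two probes, namely its first coordinate and its remaining coordinates. Neither probe has larger increments than the original sequence.

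**Fact 2:** Take a probe, a sequence $y$, a number $0<\varepsilon\le1/2$, and numbers $\sigma_l\ge0$ for $j<l<k$ with sum at most $1/2$. There are vectors $\eta(j+1),\ldots,\eta(k)$ in the unit ball such that, for $j<l<k$,

$$\|\eta(l+1)\|^2-\|\eta(l)\|^2=\sigma_l,\qquad\|\eta(l+1)-\eta(l)\|^2\le3\varepsilon^2t_l+2\sigma_l^2,\tag{20}$$

and $|\sum_l\eta(l)^T\Delta y(l)|$ is at least $\varepsilon$ times the value of the probe.

*Proof:* Take $\eta(l)=\pm\varepsilon\theta(l)+s_lb$, with one sign for all $l$, where

$$s_l=\Big(1-\sum_{l\le i<k}\sigma_i-\varepsilon^2\|\theta(l)\|^2\Big)^{1/2}\ge\frac12.$$

The equality in (20) is immediate. The inequality follows from

$$|s_{l+1}-s_l|\le|s_{l+1}^2-s_l^2|\le\sigma_l+2\varepsilon^2\sqrt{t_l}\le\sigma_l+\varepsilon\sqrt{t_l}.$$

The contribution of $s_lb$ to $\sum_l\eta(l)^T\Delta y(l)$ does not depend on the sign, so one of the two signs gives the last claim. ∎

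**Fact 3:** Suppose $\alpha\le\beta$, and fix $y$, a number $K>0$, and a family of probes. Assume that each probe in the family comes with admissible matrices $H_{j+1},\ldots,H_{k-1}$ having the following property. In every run that uses these matrices and $H_j=H_k=\alpha I$, the value of the probe is at most $K\max_{j-1\le l\le k}\|e(l)\|$. Then the upper limit of the values, as $j\to\infty$ within the family, is at most $K\mathcal E$.

*Proof:* Otherwise there are $\mathcal E'>\mathcal E$ and infinitely many probes, with pairwise disjoint intervals $[j,k]$, whose values exceed $K\mathcal E'$. Use their matrices, and use $\alpha I$ at all other times. This single run has $\limsup_k\|e(k)\|\ge\mathcal E'$, a contradiction. ∎

### A. The Optimal Arguments

Let $\bar x=\sum_id_ix_i/(n\bar d)$ and $\bar e=\bar x-\tilde x^*$. Jensen's inequality gives $\sqrt n\,\|\bar e\|\le\sqrt\nu\,\|e\|$. Summing (4) over the agents gives

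$$\sum_iA_i^le_i(l)+2cn\bar d\,\Delta\bar x(l)=0.\tag{21}$$

Put $\omega_0=\beta/(\beta+2)$. Then $\omega_x\le2\nu\omega_0$, so $V^{\omega_x}\le\sqrt{2\nu}\,V^{\omega_0}$. It suffices to prove

$$V^{\omega_0}(x^*)\le C\nu^{3/2}\mathcal E.\tag{22}$$

*Step 1: Constant Hessians.* Take $A_i^l=m_fI$, and let $v(l)$ stack $n$ copies of $\bar x(l)$. Then $\|v(l)-x^*(l)\|\le\sqrt\nu\,\|e(l)\|$, and (21) gives $\|\Delta v(l)\|\le\alpha\|e(l)\|$. By (19),

$$\limsup_{k\to\infty}\ \max_{k-N\le l\le k}\|x^*(k)-x^*(l)\|\le(2\sqrt\nu+N\alpha)\mathcal E\le27\nu\mathcal E.\tag{23}$$

Using $v$ in (5), with its two endpoints moved to $x^*$, likewise gives

$$V^{\omega_0}(x^*)\le\big(27\nu+\sqrt{N\omega_0\nu}\big)\mathcal E.$$

If $\omega_0<32\alpha$, then $N\omega_0\le800\nu$ and (22) follows. Assume from now on that $\omega_0\ge32\alpha$. This implies $\alpha\le\beta$ and $\alpha\le1/32$.

*Step 2: Slowly turning probes.* With $A_i^l=2cd_iH_l$, equation (21) becomes $\Delta\tilde x^*(l)=\bar e(l-1)-(I+H_l)\bar e(l)$. If

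$$H_l\eta(l)=\eta(l+1)-\eta(l)\qquad(j<l<k)\tag{24}$$

and $H_k=\alpha I$, the following sum telescopes:

$$\sum_{l=j+1}^k\eta(l)^T\Delta\tilde x^*(l)=\eta(j+1)^T\bar e(j)-(1+\alpha)\eta(k)^T\bar e(k).\tag{25}$$

Consider the probes with $k-j\le1/(16\alpha)$, $\sum_lt_l\le\omega_0$, and $t_l\le\omega_0^2$ for all $l$. Apply Fact 2 to $y=\sqrt n\,\tilde x^*$ with

$$\varepsilon=\frac18,\qquad\sigma_l=4\alpha+\frac{6\varepsilon^2t_l}{\omega_0}.$$

These numbers satisfy $\sum_l\sigma_l\le1/2$ and $\sigma_l\le\omega_0/4$. For $h=\eta(l+1)-\eta(l)$, (20) gives

$$2\alpha+\frac{\|h\|^2}{\omega_0}\le\frac{\sigma_l}2+\frac{2\sigma_l^2}{\omega_0}\le\sigma_l.$$

Since $1/\omega_0=1+2/\beta$, it follows that

$$h^T\eta(l)=\frac{\sigma_l-\|h\|^2}2\ge\alpha+\frac{\|h\|^2}\beta\ge\alpha\|\eta(l)\|^2+\frac{\|h\|^2}\beta.$$

Fact 1 supplies admissible matrices satisfying (24). By (25), Fact 3 applies with $K=24\sqrt\nu$.

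*Step 3: General test sequences.* We have $V_k^{\omega_0}(x^*)=V_k^{\omega_0}(y)$. Let $\theta$ attain the maximum in (6) for $y$. Call an increment of $\theta$ *large* if its norm exceeds $\omega_0$. The squared norms of the increments sum to at most $\omega_0$, so the norms of the large increments sum to at most one.

Let $\theta'$ start at zero and accumulate only the large increments. Then $\|\theta'(l)\|\le1$, and summation by parts gives

$$\sum_l\theta'(l)^T\Delta y(l)\le\max_{k-N\le l\le k}\|y(k)-y(l)\|.$$

The right-hand side is controlled by (23).

The sequence $(\theta-\theta')/2$ lies in the unit ball. Its increments have norm at most $\omega_0$, and their squared norms sum to at most $\omega_0$. By (19), the window can be cut into at most $801\nu$ intervals of length at most $\lfloor1/(16\alpha)\rfloor$. On each interval, this sequence is a sum of two probes of the kind treated in Step 2. Therefore

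$$V^{\omega_0}(x^*)\le27\nu\mathcal E+4\cdot801\nu\cdot24\sqrt\nu\,\mathcal E.$$

This proves (22) and the first statement.

### B. The Optimal Gradients

At $c=c_0$ we have

$$\alpha=\frac{\sqrt{\Gamma_L\gamma_L/\kappa}}{2d_{\min}},\qquad\beta=\frac{\sqrt{\Gamma_L\gamma_L\kappa}}{2d_{\max}},\qquad N\le25\sqrt{\kappa\chi}\le C_{\mathcal G}\beta.$$

*Step 1: Bounded condition number.* Suppose $\alpha>1/2$ or $\beta<2000$. Then $\kappa$ and $N$ are at most $C_{\mathcal G}$. Take $A_i^k=m_fI$ and subtract two consecutive instances of (4):

$$\Delta\phi^*(k)=m_f\Delta e(k)+cL_oe(k)+cL_u[\Delta x(k)-\Delta x(k-1)].$$

By (23), $\limsup_k\|\Delta x(k)\|\le29\nu\mathcal E$. Also $m_f\le c\sqrt{\Gamma_L\gamma_L}$. Hence

$$V^{\omega_\phi}(\phi^*)\le N\limsup_k\|\Delta\phi^*(k)\|\le C_{\mathcal G}\,c\,\mathcal E.$$

Assume from now on that $\alpha\le1/2$ and $\beta\ge2000$.

*Step 2: One network mode.* Regard $L_o$ and $D$ as $n\times n$ matrices. Choose a $D$-orthonormal basis of generalized eigenvectors, $L_oa=2\lambda Da$. Fix a nonconstant member $a$ of the basis, so that $0<\lambda\le1$ and $\sum_ia_id_i=0$. Define

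$$X=2c\sum_ia_id_ie_i,\qquad\Psi=\sum_ia_i(\phi_i-\phi_i^*),\qquad Y=\sum_ia_i\phi_i^*.$$

Note that $X=2c\sum_ia_id_ix_i$ as well. With $A_i^l=2cd_iH_l$, equations (3) and (4) give

$$\Psi(l)=-H_lX(l)-(1-\lambda)\Delta X(l),\qquad\Delta Y(l)=\lambda X(l)-\Delta\Psi(l).\tag{26}$$

Given $\eta(j+1),\ldots,\eta(k)$ in the unit ball, set $\xi(k)=0$ and, for $j<l<k$,

$$\xi(l)=\eta(l)-\eta(l+1),\qquad h(l)=-\lambda\eta(l)-(1-\lambda)[\xi(l)-\xi(l+1)].$$

Two summations by parts in (26) yield

$$\begin{aligned}\sum_{l=j+1}^k\eta(l)^T\Delta Y(l)={}&\eta(k)^T[\lambda X(k)-\Psi(k)]+\eta(j+1)^T\Psi(j)-(1-\lambda)\xi(j+1)^TX(j)\\&+\sum_{j<l<k}[H_l\xi(l)-h(l)]^TX(l).\end{aligned}\tag{27}$$

If $H_j=H_k=\alpha I$, then (26) bounds the absolute value of the first line on the right by

$$8\max_{j-1\le l\le k}\|X(l)\|\le C_{\mathcal G}\,c\max_{j-1\le l\le k}\|e(l)\|.\tag{28}$$

*Step 3: Cancelling the interior terms.* Consider the probes with $k-j\le\beta/32$ and $\sum_lt_l\le1$. Apply Fact 2 to $y=Y$ with

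$$\varepsilon=\frac\lambda{200},\qquad\sigma_l=\frac{8\lambda}\beta+\frac{72\varepsilon^2}\lambda\sum_{i\ge0}2^{-i}t_{l+i}.$$

These numbers satisfy $\sum_l\sigma_l\le1/2$, $\sigma_l\le\lambda/120$, and $\sigma_{l+1}\le2\sigma_l$. By (20),

$$Z_l:=\|\xi(l)\|^2+\|\xi(l+1)\|^2\le3\varepsilon^2(t_l+t_{l+1})+10\sigma_l^2.$$

The identity $-\eta(l)^T\xi(l)=(\sigma_l-\|\xi(l)\|^2)/2$ gives $h(l)^T\xi(l)\ge\lambda\sigma_l/2-3Z_l/2$. Also $\|h(l)\|^2\le2\lambda^2+4Z_l$. Consequently,

$$\begin{aligned}h(l)^T\xi(l)-\alpha\|\xi(l)\|^2-\frac{\|h(l)\|^2}\beta&\ge\frac{\lambda\sigma_l}2-3Z_l-\frac{2\lambda^2}\beta\\&\ge\Big[\frac{\lambda\sigma_l}4-9\varepsilon^2(t_l+t_{l+1})-\frac{2\lambda^2}\beta\Big]+\Big[\frac{\lambda\sigma_l}4-30\sigma_l^2\Big].\end{aligned}$$

The first bracket is nonnegative by the definition of $\sigma_l$, and the second because $\sigma_l\le\lambda/120$. Fact 1 gives admissible matrices with $H_l\xi(l)=h(l)$, so the second line of (27) vanishes. By (28), and because $\varepsilon$ depends only on the graph, Fact 3 applies with $K=C_{\mathcal G}c$.

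*Step 4: Summing the modes.* Since $\omega_\phi\le1$ and $N\le C_{\mathcal G}\beta$, every test sequence in (6) splits into at most $C_{\mathcal G}$ probes of the kind treated in Step 3. Hence $V^{\omega_\phi}(Y)\le C_{\mathcal G}c\,\mathcal E$.

Write $Y_a$ for the sequence associated with the basis vector $a$. Then $\phi^*=\sum_a(Da)\otimes Y_a$, and the constant eigenvector contributes nothing because $\phi^*\in\mathcal C^\perp$. Subadditivity gives

$$V^{\omega_\phi}(\phi^*)\le\sum_a\|Da\|\,V^{\omega_\phi}(Y_a)\le C_{\mathcal G}\,c\,\mathcal E.$$

This proves the second statement. ∎
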